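\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Proj{{\rm Proj}}
\def\Alg{{\sf SpFeas}_{{\rm DC}_{\sf ls}}}

\begin{document}

\title{A short convergence proof for a nonmonotone projection method for nonconvex split feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A split feasibility problem asks for a point of a closed set $C$ that a given matrix maps into a closed set $D$. Chen, Pong, Tan and Zeng proposed a projection method with a nonmonotone linesearch for the case where neither set need be convex. Their main theorem says that, under a condition on horizon cones, the iterates are bounded and every accumulation point is stationary. We give a short, self-contained proof. In place of the usual induction showing that successive differences vanish, we take the limit of $M+2$ consecutive iterates and look at the first place where the limiting objective value is largest. The proof gives more than the original statement: every accumulation point is a fixed point of the projection step, whether or not the horizon condition holds. We also shorten the proofs of their theorems on convergence of the whole sequence and on the Kurdyka-{\L}ojasiewicz exponent at a linearly regular intersection.
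\end{abstract}

\section{Introduction}

The split feasibility problem, introduced by Censor and Elfving \cite{CE}, asks for a point $x$ in a closed set $C$ such that $Ax$ lies in a second closed set $D$. Methods for it are built from projections onto the two sets and products with $A$ and $A^T$. For convex sets, the standard example is the CQ algorithm of Byrne \cite{Byrne}. Sparsity, rank and orthogonality constraints lead to nonconvex sets; see \cite{CPTZ,GSV}.

Chen, Pong, Tan and Zeng \cite{CPTZ} treated the nonconvex case with an algorithm called $\Alg$. It combines the CQ step with the linesearch of Grippo, Lampariello and Lucidi \cite{GLL}, which compares a trial value with the largest of the last $M+1$ objective values. Their main result \cite[Theorem~1]{CPTZ} establishes boundedness of the iterates and stationarity of all accumulation points, for every $M$. It is the guarantee invoked in each of their three applications. The proof writes the objective as a difference of convex functions plus an indicator function, and then imports two propositions from \cite[Appendix~A]{LPT}. The hard one states that $\|x^{t+1}-x^t\|\to0$.

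The usual proof of that limit goes back to \cite{GLL}; see also \cite[Lemma~4]{WNF} and \cite[Proposition~4.1]{KM}. One selects an index $\ell(t)$ attaining the maximum in the linesearch. One then proves two limits along the indices $\ell(t)-j$, one for the steps and one for the objective values, by a joint induction on $j$. Finally, one checks that these indices cover a tail of the sequence. Recent work weakens the hypotheses but keeps this scheme; see \cite[Proposition~1]{QTPQ}, \cite[Lemma~3.7]{LMS} and \cite[Proposition~4.1]{JW}. Jia and Wang \cite[Proposition~5.1]{JW} go on to prove a quantitative bound on each step, which we discuss in Remark~\ref{rem:compare}. Related methods for nonsmooth objectives that satisfy a descent lemma are studied in \cite{ACPT,KKL}.

In this paper, we prove \cite[Theorem~1]{CPTZ} without that scheme. We pass to the limit once, in a block of $M+2$ consecutive iterates. The linesearch then becomes a set of exact relations among finitely many points, and these show at once that the first two points coincide. No maximizing index sequences, uniform continuity or difference-of-convex decomposition are needed, and no convergence result is quoted. The underlying observation, that a step which ends near the reference value must be short, belongs to \cite{GLL}. Studying a limiting trajectory on which a monotone quantity has become constant is the idea behind LaSalle's invariance principle \cite{LaSalle} and Zangwill's convergence theorem \cite{Zangwill}. Our contribution is to combine the two, which we have not seen done for this linesearch.

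Section~\ref{sec2} collects definitions, and Section~\ref{sec3} describes the problem and the algorithm. The main theorem is proved in Section~\ref{sec4}. Section~\ref{sec5}, which that proof does not use, gives short proofs of \cite[Theorems~2 and~5]{CPTZ}.

\section{Notation and preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $B(x,r)$ for a closed ball. Our terminology is that of \cite{RW}. Let $G:\R^n\to(-\infty,\infty]$ be finite at $x$. The regular subdifferential $\hat\partial G(x)$ consists of the vectors $v$ with
\[
G(z)\ge G(x)+\langle v,z-x\rangle+o(\|z-x\|)\quad\text{as }z\to x.
\]
The limiting subdifferential $\partial G(x)$ consists of the limits of sequences $v^j\in\hat\partial G(z^j)$ with $z^j\to x$ and $G(z^j)\to G(x)$.

For a nonempty closed set $S$, we denote the indicator function by $\delta_S$, the distance from $y$ to $S$ by $d(y,S)$, and the nonempty set of nearest points by $\Proj_S(y)$. The normal cones at $x\in S$ are $\hat N_S(x):=\hat\partial\delta_S(x)$ and $N_S(x):=\partial\delta_S(x)$. The horizon cone $S^\infty$ is the set of limits of sequences $\beta_jz^j$ with $z^j\in S$ and $\beta_j\downarrow0$.

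We use two elementary properties of projections. Since $S$ is closed and $d(\cdot,S)$ is continuous,
\begin{equation}\label{closed}
p^j\in\Proj_S(y^j),\quad p^j\to p,\quad y^j\to y\quad\Longrightarrow\quad p\in\Proj_S(y).
\end{equation}
Also, for $p\in\Proj_S(y)$ and $z\in S$, expanding $\|y-p\|^2\le\|y-z\|^2$ gives $2\langle y-p,z-p\rangle\le\|z-p\|^2$. Hence
\begin{equation}\label{normal}
p\in\Proj_S(y)\quad\Longrightarrow\quad y-p\in\hat N_S(p)\subseteq N_S(p).
\end{equation}

The Kurdyka-{\L}ojasiewicz (KL) property, in the form used in \cite{ABS}, appears only in Section~\ref{sec5}.

\begin{definition}[{\bf KL property and exponent}]\label{def:KL}
Let $G$ be proper and lower semicontinuous, with $\partial G(\bar x)\ne\emptyset$. Then $G$ has the KL property at $\bar x$ if, for some $\epsilon,\nu>0$,
\[
\psi'(G(x)-G(\bar x))\,d(0,\partial G(x))\ge1\quad\text{whenever }x\in B(\bar x,\epsilon)\text{ and }0<G(x)-G(\bar x)<\nu.
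\]
Here $\psi:[0,\nu)\to[0,\infty)$ is some continuous concave function that vanishes at $0$ and has a continuous positive derivative on $(0,\nu)$. The property holds with exponent $\theta\in[0,1)$ if $\psi(s)$ can be taken proportional to $s^{1-\theta}$.
\end{definition}

\section{Problem statement and the algorithm}\label{sec3}

Fix $A\in\R^{m\times n}$ and nonempty closed sets $C\subseteq\R^n$ and $D\subseteq\R^m$. The problem is to
\begin{equation}\label{SFP}
\text{find }x\in C\text{ with }Ax\in D.
\end{equation}
Its solutions are the zeros of
\[
F:=f+\delta_C,\qquad\text{where }f(x):=\tfrac12d^2(Ax,D).
\]
The function $f$ is continuous and nonnegative, but need not be differentiable. By the definition of distance, every $\eta\in\Proj_D(Ax)$ provides a quadratic majorant that touches $f$ at $x$:
\begin{equation}\label{major}
f(z)\le\tfrac12\|Az-\eta\|^2\quad\text{for all }z\in\R^n,\text{ with equality at }z=x.
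\end{equation}

Algorithm~\ref{alg} restates \cite[Algorithm~1]{CPTZ} in this notation. We leave out the stopping test because the results concern infinite sequences.

\begin{algorithm}[ht]
\caption{$\Alg$ for \eqref{SFP}}\label{alg}
Fix $x^0\in C$, $0<L_{\min}\le L_{\max}$, $\tau>1$, $c>0$ and an integer $M\ge0$. For $t=0,1,2,\dots$:

\smallskip
{\bf Step 1.} Take any $L\in[L_{\min},L_{\max}]$ and put
\[
\phi_t:=\max\{f(x^i):\ \max\{t-M,0\}\le i\le t\}.
\]

{\bf Step 2.} Take any $\eta\in\Proj_D(Ax^t)$ and any $u\in\Proj_C\big(x^t-A^T(Ax^t-\eta)/L\big)$.

\smallskip
{\bf Step 3.} If $f(u)\le\phi_t-\frac c2\|u-x^t\|^2$, accept the trial and put $(x^{t+1},\eta^t,\bar L_t):=(u,\eta,L)$. Otherwise multiply $L$ by $\tau$ and return to Step 2.
\end{algorithm}

The usual descent computation for projected gradient steps shows that the algorithm is well defined; compare \cite[Proposition~2]{CPTZ}.

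\begin{lemma}\label{lem:ls}
Each iteration of $\Alg$ ends after finitely many trials, and
\[
L_{\min}\le\bar L_t\le\hat L:=\max\{L_{\max},\,\tau(\|A\|^2+c)\}.
\]
\end{lemma}

\begin{proof}
In Step 2, put $g:=A^T(Ax^t-\eta)$ and $h:=u-x^t$. Since $x^t\in C$, the choice of $u$ gives $\|h+g/L\|\le\|g/L\|$, that is, $\langle g,h\rangle\le-\frac L2\|h\|^2$. By \eqref{major},
\begin{equation}\label{descent}
f(u)\le f(x^t)+\langle g,h\rangle+\tfrac12\|Ah\|^2\le f(x^t)-\tfrac12(L-\|A\|^2)\|h\|^2.
\end{equation}
As $f(x^t)\le\phi_t$, a trial can be rejected only if $L<\|A\|^2+c$. Both assertions follow.
\end{proof}

\section{Subsequential convergence of $\Alg$}\label{sec4}

We use the notion of stationarity from \cite[Definition~3]{CPTZ}.

\begin{definition}[{\bf Stationary points}]
A point $x^*\in C$ is stationary for \eqref{SFP} if $A^T(\eta-Ax^*)\in N_C(x^*)$ for some $\eta\in\Proj_D(Ax^*)$.
\end{definition}

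Theorem~1 of \cite{CPTZ} assumes $C^\infty\cap A^{-1}D^\infty=\{0\}$ and concludes that $\{x^t\}$ is bounded and that its accumulation points are stationary. It is contained in the following statement.

\begin{theorem}[{\bf Subsequential convergence}]\label{thm:main}
Let $\{x^t\}$ be produced by $\Alg$ for \eqref{SFP}, with any $M\ge0$.
\begin{enumerate}[{\rm (i)}]
\item If $C^\infty\cap A^{-1}D^\infty=\{0\}$, then $\{x^t\}$ is bounded.
\item For every accumulation point $x^*$ of $\{x^t\}$, there are $\eta^*\in\Proj_D(Ax^*)$ and $L^*\in[L_{\min},\hat L]$ with
\begin{equation}\label{fixed}
x^*\in\Proj_C\big(x^*-A^T(Ax^*-\eta^*)/L^*\big).
\end{equation}
In particular, $x^*$ is stationary for \eqref{SFP}.
\end{enumerate}
\end{theorem}

\begin{proof}
The accepted steps satisfy
\begin{equation}\label{accept}
f(x^{t+1})\le\phi_t-\tfrac c2\|x^{t+1}-x^t\|^2.
\end{equation}
Thus $0\le\phi_{t+1}\le\max\{\phi_t,f(x^{t+1})\}=\phi_t$. So $\phi_t$ converges to some $\phi$, and
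\begin{equation}\label{bounds}
\|Ax^t-\eta^t\|^2=2f(x^t)\le2\phi_0,\qquad c\|x^{t+1}-x^t\|^2\le2\phi_0.
\end{equation}

(i) We normalize, as in the proof of \cite[Lemma~1]{CPTZ}. If $\{x^t\}$ is unbounded, then along a subsequence $\|x^t\|\uparrow\infty$ and $x^t/\|x^t\|$ tends to a unit vector $v\in C^\infty$. By \eqref{bounds}, $\eta^t/\|x^t\|\to Av$ along the same subsequence. Hence $Av\in D^\infty$, contrary to the hypothesis.

(ii) Let $x^{t_j}\to x^*$. By \eqref{bounds} and Lemma~\ref{lem:ls}, we may refine the subsequence so that
\[
\eta^{t_j}\to\eta^*,\qquad \bar L_{t_j}\to L^*\in[L_{\min},\hat L],\qquad x^{t_j+k}\to y^k\quad(0\le k\le M+1).
\]
Let $j\to\infty$ in \eqref{accept} at $t=t_j+k-1$, and in the definition of $\phi_{t_j+M+1}$. Since $f$ is continuous,
\begin{equation}\label{window}
f(y^k)\le\phi-\tfrac c2\|y^k-y^{k-1}\|^2\quad(1\le k\le M+1),\qquad \max_{1\le k\le M+1}f(y^k)=\phi.
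\end{equation}
Take the \emph{first} $k\ge1$ with $f(y^k)=\phi$. The inequality in \eqref{window} forces $y^{k-1}=y^k$, so $f(y^{k-1})=\phi$ as well. Therefore $k=1$, and $y^1=y^0=x^*$.

Thus $x^{t_j}$ and $x^{t_j+1}$ both tend to $x^*$. Applying \eqref{closed} to the two projections in Step 2 gives $\eta^*\in\Proj_D(Ax^*)$ and \eqref{fixed}. Finally, \eqref{normal} turns \eqref{fixed} into $A^T(\eta^*-Ax^*)\in\hat N_C(x^*)\subseteq N_C(x^*)$.
\end{proof}

\begin{remark}
Condition \eqref{fixed} is strictly stronger than stationarity. Let $A$ be the $2\times2$ identity, $C$ the union of the coordinate axes, and $D=\{(1,0)\}$. The origin is stationary because $(1,0)\in N_C(0)$. It fails \eqref{fixed} because $(1/L^*,0)$ is its own projection onto $C$. For smooth objectives, conclusions of this stronger kind are known; see \cite{BE,OW}.
\end{remark}

\begin{remark}\label{rem:compare}
The passage from \eqref{accept} to $y^1=y^0$ works for any continuous $f$ and any bounded sequence satisfying \eqref{accept}. Since it can be started from an arbitrary subsequence, it shows that $\|x^{t+1}-x^t\|\to0$ for every such sequence. So it also reproves the classical lemma that it replaces.

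For composite objectives whose smooth part has a locally Lipschitz gradient, Jia and Wang \cite[Proposition~5.1]{JW} bound $\|x^{t+1}-x^t\|^2$ locally by a multiple of $\phi_t-\phi_{t+M+1}$. Their proof uses the outcome of the usual induction. Because \eqref{descent} holds globally, their computation could be adapted to give another route to vanishing steps here. That route needs a second inequality, bounding the increase of $f$ in one step, and an estimate carried across the $M+1$ steps. The argument from \eqref{window} needs neither, but it gives no quantitative bound.
\end{remark}

\section{Sequential convergence under the KL property}\label{sec5}

Both proofs in this section use \eqref{major} in place of subdifferential calculus for the distance function. The only rule needed is immediate from the definition of $\hat\partial$: if $q$ is differentiable at $x\in C$, then
\begin{equation}\label{sum}
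\hat\partial(q+\delta_C)(x)=\nabla q(x)+\hat N_C(x).
\end{equation}

\subsection{Global convergence}

Theorem~2 of \cite{CPTZ} assumes that $M=0$, that the horizon condition holds, that $F$ has the KL property wherever $\partial F$ is nonempty, and that $\frac12d^2(\cdot,D)$ has a Lipschitz gradient near $Ax^*$ for an accumulation point $x^*$. It concludes that $\{x^t\}$ is bounded and converges. Under these assumptions $f$ has a Lipschitz gradient near $x^*$, and $\nabla f(x^*)\in\partial F(x^*)$ by \eqref{sum}. So the result follows from Theorem~\ref{thm:main}(i) and the next theorem.

Estimate \eqref{KLstep} below is the standard one from \cite{AB,ABS}, also used in \cite{CPTZ}. We only shorten what comes after it: one monotone quantity replaces the trapping induction, the summation and the Cauchy argument.

\begin{theorem}[{\bf Global convergence for $M=0$}]\label{thm:global}
Let $\{x^t\}$ be produced by $\Alg$ with $M=0$, and let $x^*$ be an accumulation point. If $f$ has a Lipschitz gradient near $x^*$ and $F$ has the KL property at $x^*$, then $x^t\to x^*$.
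\end{theorem}

\begin{proof}
Put $s_t:=\|x^{t+1}-x^t\|$ and $e_t:=f(x^t)-f(x^*)$. By \eqref{accept}, $\frac c2s_t^2\le e_t-e_{t+1}$. A subsequence of $\{e_t\}$ tends to $0$, so $e_t\downarrow0$ and $s_t\to0$. Take $\epsilon,\nu,\psi$ from Definition~\ref{def:KL}, with $\epsilon$ so small that $\nabla f$ has a Lipschitz constant $\kappa$ on $B(x^*,\epsilon)$. Let $b:=\kappa+\hat L$ and $K:=2b/c$. For all $t\ge1$ with $e_t<\nu$, define
\[
E_t:=\|x^t-x^*\|+s_{t-1}+K\psi(e_t).
\]
Then $\liminf_tE_t=0$. It suffices to show that $E_t<\epsilon$ implies $E_{t+1}\le E_t$, for then $E_t\to0$.

Suppose $E_t<\epsilon$, so that $x^{t-1},x^t\in B(x^*,\epsilon)$. The two sides of \eqref{major} have the same gradient at the touching point $x^{t-1}$, so $\nabla f(x^{t-1})=A^T(Ax^{t-1}-\eta^{t-1})$. By \eqref{normal} and \eqref{sum},
\[
\nabla f(x^t)-\nabla f(x^{t-1})+\bar L_{t-1}(x^{t-1}-x^t)\in\partial F(x^t),
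\]
and hence $d(0,\partial F(x^t))\le bs_{t-1}$. If $e_t>0$, the KL inequality gives $1\le bs_{t-1}\psi'(e_t)$. Using the concavity of $\psi$, we get
\[
s_t^2\le\tfrac2c(e_t-e_{t+1})\le Ks_{t-1}\psi'(e_t)(e_t-e_{t+1})\le s_{t-1}\cdot K[\psi(e_t)-\psi(e_{t+1})].
\]
The inequality of arithmetic and geometric means now yields
\begin{equation}\label{KLstep}
2s_t\le s_{t-1}+K[\psi(e_t)-\psi(e_{t+1})].
\end{equation}
This also holds if $e_t=0$, since then $s_t=e_{t+1}=0$. Therefore
\[
E_{t+1}\le\|x^t-x^*\|+2s_t+K\psi(e_{t+1})\le E_t.\qedhere
\]
\end{proof}

\subsection{Local behavior under linear regularity}

In the setting of Theorem~\ref{thm:global}, a KL exponent of $\frac12$ gives a linear rate by the argument of \cite{AB}; see \cite[Theorem~3]{CPTZ}. We do not revisit that argument. The next result is \cite[Theorem~5]{CPTZ}, which obtains this exponent from a condition modeled on the linearly regular intersections of \cite{LLM}. The original proof establishes a norm bound and an angle bound separately and then combines them. One normalization, of the kind customary for qualification conditions \cite{RW}, is enough.

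\begin{theorem}[{\bf KL exponent under linear regularity}]
Let $x^*$ solve \eqref{SFP}. Suppose that $w=0$ is the only $w\in N_D(Ax^*)$ with $-A^Tw\in N_C(x^*)$. Then $F$ has the KL property at $x^*$ with exponent $\frac12$.
\end{theorem}

\begin{proof}
We claim that, for some $\gamma>0$, all $x\in C$ in an open neighborhood of $x^*$ satisfy
\begin{equation}\label{slope}
\|\xi\|\ge\gamma\,d(Ax,D)\quad\text{for all }\xi\in\hat\partial F(x).
\end{equation}
If not, there are $z^j\to x^*$ in $C$ and $\xi^j\in\hat\partial F(z^j)$ such that $r_j:=d(Az^j,D)>0$ and $\xi^j/r_j\to0$. Choose $p^j\in\Proj_D(Az^j)$ and put $w^j:=(Az^j-p^j)/r_j$, a unit vector. Since $r_j\to0$, we have $p^j\to Ax^*$.

By \eqref{major}, $\xi^j$ is also a regular subgradient of $z\mapsto\frac12\|Az-p^j\|^2+\delta_C(z)$ at $z^j$. Thus \eqref{normal} and \eqref{sum} give
\[
w^j\in\hat N_D(p^j),\qquad \xi^j/r_j-A^Tw^j\in\hat N_C(z^j).
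\]
Any accumulation point $w$ of $\{w^j\}$ is therefore a unit vector in $N_D(Ax^*)$ with $-A^Tw\in N_C(x^*)$. This contradiction proves the claim.

By taking limits, \eqref{slope} extends to all $\xi\in\partial F(x)$. Since $F(x^*)=0$, it reads
\[
d(0,\partial F(x))\ge\sqrt2\,\gamma\,(F(x)-F(x^*))^{1/2}.
\]
Finally, $0\in\partial F(x^*)$ because $x^*$ minimizes $F$, so Definition~\ref{def:KL} is satisfied with $\theta=\frac12$.
\end{proof}

\section{Conclusion}

The main convergence theorem of \cite{CPTZ} follows from one quadratic majorant, two elementary properties of projections, and the limit of a block of $M+2$ iterates. The horizon condition serves only to bound the sequence, and the memory $M$ enters only through the length of the block. The argument is qualitative. For convergence of the whole sequence and rates when $M>0$, under KL assumptions, we refer to \cite{QTPQ,LMS,JW}.

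\end{document}
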